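\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\coloneqq}
\newcommand{\hmun}{\hat\mu_n}
\newcommand{\dw}{d_{\mathrm{WoW}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Wasserstein posterior contraction]{Wasserstein posterior contraction:
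A short proof of the generalised Fournier--Guillin rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random probability measure on $\R^d$ whose masses fluctuate no more than those of an
empirical measure approaches its mean at the Fournier--Guillin rate. Passeggeri, Shenoy and
Ye obtain their non-parametric posterior contraction theorem from this principle. The
existing proof cuts the space into shells, glues together multiscale couplings on the
shells, and evaluates a double series in six regimes. We give a self-contained proof made of
one greedy matching, one weighted H\"older inequality and one two-sided geometric series.
It uses no shells, and it treats all dimensions and all non-critical moment orders at once.
The three exponents in the rate appear as the three pieces of a concave function, and a
logarithm appears at its corners. We also examine the one moment order which the printed
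statement admits through an inherited misprint. We show that the statement fails there, and
determine the correct rate.

\medskip
\noindent\textbf{Keywords:} Optimal transport, random measures, empirical measures,
posterior contraction, Bayesian non-parametrics.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Statistical models usually make it easy to control the mass that a random measure assigns to
a fixed set. A Wasserstein rate asks for more: these errors must be assembled into a
transport plan, across all length scales and far into the tails. The purpose of this paper
is to make that step short.

Passeggeri, Shenoy and Ye \cite{PSY} develop a broad framework for statistics with
Wasserstein-valued random variables. Its principal quantitative result, which we take as the
main theorem, is the generalised Fournier--Guillin rate \cite[Theorem 5.16]{PSY} together
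with its Bayesian form, the posterior contraction rate \cite[Theorem 5.19]{PSY}. We prove
both from first principles. The geometric and qualitative results of that paper are not
revisited. The subsections below describe the argument in the order in which it appears.

\subsection{Deterministic optimal transport}

In Section \ref{sec:2} we tile the whole of $\R^d$ by cubes of side $3^k$, for every
$k\in\Z$, with one cube centred at the origin. The tilings are nested and their central
cubes exhaust the space. The classical greedy matching therefore applies directly to
measures of unbounded support, and bounds $W_p^p$ by a single sum over scales.

\subsection{Concentrated random measures}

Section \ref{sec:3} contains the main observation. Suppose that a random measure $\rho$ has
mean $m$, that $\Var(\rho(A))\le m(A)/\kappa$ for all Borel sets $A$, and that the $q$-th
moment of $m$ is at most one. H\"older's inequality then bounds the expected discrepancy
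between $\rho$ and $m$ on the entire grid of side $h$ by a constant times
\[
  \kappa^{-\theta(b)}h^{-b},\qquad
  \theta(b)=\min\Big\{\frac bd,\ \frac12,\ 1-\frac bq\Big\},
\]
for every $b\in(0,q)$ with at most one exception. Taking $b$ slightly below $p$ at fine
scales, and slightly above $p$ at coarse scales, makes the sum over scales geometric. The
result is $\kappa^{-\theta(p)}$, with a logarithmic factor when $p$ is a corner of $\theta$.
This is the Fournier--Guillin rate.

One qualification is necessary. For $p<d/2$, the statement in \cite{PSY} follows \cite{FG}
in excluding $q=d/(d-p)$, whereas the proof excludes $q=dp/(d-p)$. The misprint in \cite{FG}
was pointed out by Staudt and Hundrieser \cite{SH}. We prove the theorem with the corrected
exclusion, and show separately that at $q=dp/(d-p)$ the worst-case rate is exactly
$(\log\kappa/\kappa)^{p/d}$. The printed statement is thus proved for every choice of
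$p,d,q$ for which it is true.

\subsection{Bayesian analysis}

In Section \ref{sec:4} we deduce posterior contraction by separating the fluctuation of a
posterior draw from its bias. This step is already short in \cite{PSY}, and we keep their
argument.

\subsection*{Related works and literature}

The proof of the generalised rate in \cite{PSY} consists in observing that the argument of
Fournier and Guillin \cite{FG} uses only a variance bound. That argument has four stages.
It imports a multiscale coupling on a cube from Dereich, Scheutzow and Schottstedt
\cite{DSS}. It conditions both measures on dyadic shells and glues the rescaled couplings
together \cite[Lemma 5]{FG}. It removes the normalisations introduced by the conditioning
\cite[Lemma 6]{FG}. Finally, it sums over resolutions in three regimes of $p$, and over
shells in two regimes of $q$ for each \cite[Section 3]{FG}. In the present proof a single
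coupling replaces the first three stages, and a single series replaces the fourth.

The later treatments of unbounded measures by Lei \cite{Lei}, Fournier \cite{Fournier}, and
Pag\`es and Panloup \cite{PP} retain the shells. The last of these also works with general
random measures under a setwise hypothesis. Staudt and Hundrieser \cite{SH} give a general
reduction to bounded sets, at the price of an arbitrarily small loss in the moment order.
The short proof of Divol \cite{Divol} concerns densities on the torus which are bounded
above and below.

Our individual tools are classical. Matching from fine cubes to coarse ones is the quadtree
argument of Indyk and Thaper \cite{IT}, and versions of Lemma \ref{lem:grid} for bounded
spaces appear in \cite{DSS}, Boissard and Le Gouic \cite{BLG}, and Weed and Bach \cite{WB}.
The weighted H\"older inequality in Lemma \ref{lem:scale} is a lattice form of Carlson's
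inequality. Horowitz and Karandikar \cite{HK} applied such an inequality to empirical
measures at one smoothing scale, obtaining a slower rate. Cosso, Martini and Perelli
\cite[Lemma 2.3]{CMP} use it with a variable exponent, again at one smoothing scale. These
are the closest precedents for our treatment of the tails. Replacing a minimum by a geometric
mean is a device also used in \cite{Fournier}, and summing between two nearby exponents is
standard in real interpolation \cite{BL}. Our contribution is to combine these tools on grids
covering the whole space, where they give the full rate without loss. We are not aware of an
earlier proof along these lines.

Upper bounds with logarithmic factors at critical moment orders are given by Dedecker and
Merlev\`ede \cite{DM} and in \cite{Lei}. Seeger \cite{Seeger} obtains the upper bound
$(\log n/n)^{p/d}$ for deterministic approximation by $n$ equal atoms. The upper bound in
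our supplementary Proposition \ref{prop:critical} uses the same H\"older summation over
shells, and the lower bound adapts the empty-cube argument of \cite[Section 1.2]{FG}.

\subsection*{Organisation of the paper}

Section \ref{sec:2} states the deterministic bound, Section \ref{sec:3} the generalised
rate, and Section \ref{sec:4} the posterior contraction theorem. Proofs are collected in the
Appendix. The whole proof of the generalised rate is contained in Appendices
\ref{app:grid}, \ref{app:scale} and \ref{app:main}.

\section{Deterministic optimal transport}\label{sec:2}

In this section we fix notation and bound the transport cost between two arbitrary
probability measures by their discrepancies on cubes.

\subsection{Wasserstein distances}

Let $\cP(\R^d)$ be the space of Borel probability measures on $\R^d$, with the weak
topology. We write $\|\cdot\|$ for the Euclidean norm and
$\cM_q(\mu)\deq\int\|x\|^q\,\mu(\d x)$, and we let $\cP_q(\R^d)$ be the set on which $\cM_q$
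is finite. For $p>0$, set
\[
  W_p^p(\mu,\nu)\deq\inf_{\gamma}\int\|x-y\|^p\,\gamma(\d x,\d y)\in[0,\infty],
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. Unless indicated otherwise,
$C$ and $c$ are positive constants which depend only on $p,d,q$ and may change from line to
line.

\subsection{Centred grids}

\begin{definition}[Centred grid]
Let $\cH\deq\{3^k:k\in\Z\}$. The grid of side $h\in\cH$ is the partition of $\R^d$ into the
cubes
\[
  Q_{h,z}\deq h\big(z+[-\tfrac12,\tfrac12)^d\big),\qquad z\in\Z^d.
\]
\end{definition}

The grids are nested, since $Q_{3h,z}$ is the union of the cubes $Q_{h,3z+e}$ with
$e\in\{-1,0,1\}^d$. The central cubes $Q_{h,0}$ increase to $\R^d$ as $h\to\infty$.

\begin{lemma}[Grid bound]\label{lem:grid}
For $p>0$ and $\mu,\nu\in\cP(\R^d)$,
\[
  W_p^p(\mu,\nu)\le(3\sqrt d)^p\sum_{h\in\cH}h^p
  \sum_{z\ne0}\big|\mu(Q_{h,z})-\nu(Q_{h,z})\big|.
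\]
\end{lemma}

The proof in Appendix \ref{app:grid} matches as much mass as possible inside each cube and
passes the remainder to the next grid. The central cube can be left out because the two
measures have equal mass. Its absence is what lets a moment condition control the coarse
scales.

\section{Concentrated random measures}\label{sec:3}

In this section we state the generalised rate and the estimate from which it follows. We
then turn to the excluded moment order.

\subsection{The generalised rate}

\begin{definition}[$\kappa$-concentrated law, \cite{PSY}]
Let $\Q\in\cP(\cP(\R^d))$ have intensity $m(A)\deq\int\rho(A)\,\Q(\d\rho)$, and let
$\kappa>0$. The law $\Q$ is $\kappa$-concentrated if
\[
  \Var_{\rho\sim\Q}\big(\rho(A)\big)\le\frac{m(A)}{\kappa}
  \qquad\text{for all Borel }A\subset\R^d.
\]
\end{definition}

The law of the empirical measure $\hmun$ of $n$ i.i.d.\ draws is $n$-concentrated. Every
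law is $1$-concentrated, because $\rho(A)^2\le\rho(A)$.

Fix $0<p<q$, and consider the concave, piecewise affine function
\[
  \theta(b)\deq\min\Big\{\frac bd,\ \frac12,\ 1-\frac bq\Big\},\qquad 0<b<q.
\]
Let $\sigma_-\ge\sigma_+$ be its left and right slopes at $p$. They are equal unless there
is a tie for the minimum. We call $b$ \emph{critical} if $b/d=\theta(b)=1-b/q$. There is at
most one critical value, and $p$ is critical exactly when $p\le d/2$ and $q=dp/(d-p)$.

\begin{theorem}[Generalised Fournier--Guillin rate]\label{thm:main}
Let $0<p<q$ with $p$ not critical, and let $\Q$ be $\kappa$-concentrated with intensity
$m\in\cP_q(\R^d)$. If $\kappa\ge1$, then
\begin{equation}\label{eq:main}
  \int W_p^p(\rho,m)\,\Q(\d\rho)\le
  C\,\cM_q(m)^{p/q}\,\kappa^{-\theta(p)}\big(1+(\sigma_--\sigma_+)\log\kappa\big).
\end{equation}
In particular, for every $\kappa>0$ the left-hand side is at most
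$C\,\cM_q(m)^{p/q}\,r_p(\kappa,d,q)$, where
\begin{equation}\label{eq:rate}
  r_p(\kappa,d,q)\deq\kappa^{-(q-p)/q}+
  \begin{cases}
    \kappa^{-1/2}&\text{if $p>d/2$ and $q\ne2p$},\\
    \kappa^{-1/2}\log_+\kappa&\text{if $p=d/2$ and $q\ne2p$},\\
    \kappa^{-p/d}&\text{if $p<d/2$ and $q\ne dp/(d-p)$},
  \end{cases}
\end{equation}
and $\log_+\kappa\deq\max\{\log\kappa,0\}$.
\end{theorem}

For $p\ge1$, the second assertion is \cite[Theorem 5.16]{PSY} with the misprint corrected.
The first also covers $q=2p>d$, which is excluded there.

\subsection{The estimate at one scale}

For a $\kappa$-concentrated law, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:set}
  \int|\rho(A)-m(A)|\,\Q(\d\rho)\le2\min\Big\{m(A),\sqrt{m(A)/\kappa}\Big\}.
\end{equation}
In view of Lemma \ref{lem:grid}, the quantity to control is therefore
\[
  F_h(m,\kappa)\deq\sum_{z\ne0}\min\Big\{m(Q_{h,z}),\sqrt{m(Q_{h,z})/\kappa}\Big\}.
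\]

\begin{lemma}[One-scale estimate]\label{lem:scale}
Let $m\in\cP(\R^d)$ satisfy $\cM_q(m)\le1$, and let $b\in(0,q)$ not be critical. Then
\[
  F_h(m,\kappa)\le C(b,d,q)\,\kappa^{-\theta(b)}h^{-b}
  \qquad\text{for all }h\in\cH,\ \kappa>0.
\]
\end{lemma}

The proof in Appendix \ref{app:scale} is one application of H\"older's inequality. Theorem
\ref{thm:main} follows by taking $b=p-\eps,\ p,\ p+\eps$, as shown in Appendix
\ref{app:main}.

\subsection{The critical moment}

The next result is not used in the proof of Theorem \ref{thm:main}. It shows that the
exclusion in the last line of \eqref{eq:rate} cannot be removed.

\begin{proposition}[Sharp critical rate]\label{prop:critical}
Let $0<p<d/2$ and $q=dp/(d-p)$.
\begin{enumerate}
\item[(a)] Every $\kappa$-concentrated law $\Q$ with intensity $m\in\cP_q(\R^d)$ satisfies
\[
  \int W_p^p(\rho,m)\,\Q(\d\rho)\le
  C\,\cM_q(m)^{p/q}\Big(\frac{\log(e+\kappa)}{\kappa}\Big)^{p/d}.
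\]
\item[(b)] For every integer $n\ge3^q$ there is $\mu\in\cP(\R^d)$, with
$\cM_q(\mu)=\int_{[1,2)^d}\|x\|^q\,\d x$, whose empirical measure satisfies
$\E[W_p^p(\hmun,\mu)]\ge c\,(\log n/n)^{p/d}$.
\end{enumerate}
\end{proposition}

A proof is given in Appendix \ref{app:critical}. The example spreads its $q$-th moment
evenly over a number of scales of order $\log n$.

\section{Bayesian analysis}\label{sec:4}

In this section we pass from concentrated laws to posteriors. Let $X_1,X_2,\dots$ be i.i.d.\
with law $\pi$, and let $\Pi_n:\om\mapsto\Pi_{\om,n}$ be a random element of
$\cP_2(\cP_2(\R^d))$. The $L^2$ Wasserstein over Wasserstein distance of \cite{PSY} from
$\Pi_n$ to the truth is given by
\[
  \dw^2(\Pi_n,\delta_\pi)=\E_\om\int W_2^2(\rho,\pi)\,\Pi_{\om,n}(\d\rho)
  =\int W_2^2(\rho,\pi)\,\Q_n(\d\rho),\qquad\Q_n\deq\E_\om[\Pi_{\om,n}].
\]

\begin{definition}[Vanishing fluctuation, \cite{PSY}]
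The sequence $(\Pi_n)$ has $\kappa_n$-vanishing fluctuation if each $\Q_n$ is
$\kappa_n$-concentrated, where the deterministic numbers $\kappa_n>0$ increase to infinity.
\end{definition}

\begin{theorem}[Posterior contraction rates]\label{thm:pcr}
Let $q>2$, with $q\ne4$ if $d\le4$ and $q\ne2d/(d-2)$ if $d\ge5$. Let
$\pi,\alpha_0\in\cP_q(\R^d)$ and $K\deq\max\{\cM_q(\pi),\cM_q(\alpha_0)\}$. Suppose that
$(\Pi_n)$ has $\kappa_n$-vanishing fluctuation and that
\[
  \int\rho\,\Pi_{\om,n}(\d\rho)=\lambda_n\alpha_0+(1-\lambda_n)\hat\mu_{\om,n}
\]
for deterministic $\lambda_n\in[0,1]$. Then, for all $n\ge1$,
\[
  \dw^2(\Pi_n,\delta_\pi)\le C(d,q)\,K^{2/q}\big(\lambda_n+r_2(\kappa_n,d,q)\big).
\]
If $d\ge5$ and $q=2d/(d-2)$, the same bound holds with
$(\log(e+\kappa_n)/\kappa_n)^{2/d}$ in place of $r_2(\kappa_n,d,q)$.
\end{theorem}

The first bound is \cite[Theorem 5.19]{PSY}. The proof in Appendix \ref{app:pcr} applies
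Theorem \ref{thm:main} to $\Q_n$. By Proposition \ref{prop:critical}(b), the logarithm in
the second bound is necessary under these hypotheses: take $\Pi_n=\delta_{\hmun}$,
$\lambda_n=0$ and $\kappa_n=n$.

\subsubsection*{Example: Dirichlet process posterior}
We recall the main example of \cite{PSY}. Under the prior $\mathrm{DP}(a,\alpha_0)$, the
posterior is a Dirichlet process with concentration $a+n$, whose mean has the required form
with $\lambda_n=a/(a+n)$ \cite{Ferguson}. Let $m_n$ be the intensity of $\Q_n$. The beta and
binomial variance formulae, with the law of total variance, give
\[
  \Var_{\Q_n}\big(\rho(A)\big)\le\frac{m_n(A)}{a+n+1}+\frac{n\pi(A)}{(a+n)^2}
  \le\frac{2m_n(A)}{a+n}.
\]
Theorem \ref{thm:pcr} therefore applies with $\kappa_n=(a+n)/2$.

\section{Discussion}

Shells are usually introduced because an unbounded measure can charge infinitely many cubes
at every scale. The weight in Lemma \ref{lem:scale} handles all these cubes at once, so the
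coupling needs no separate construction for the tails.

The function $\theta$ also explains the shape of the rate. Away from its corners, our bound
on the cost peaks at the scale $h=\kappa^{-\theta'(p)}$. The three possible values
$\kappa^{-1/d}$, $1$ and $\kappa^{1/q}$ correspond to the spacing of a sample of size
$\kappa$, the size of its bulk, and the distance to its extreme points. At a corner, all
scales between two of these values contribute equally to the bound, which produces the
logarithm. We have not optimised the constants. Nor do we treat $q=2p=d$, which is also
excluded in \cite{FG} and \cite{PSY}.

\subsection*{AI Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Deterministic optimal transport (Section \ref{sec:2})}

\subsection{Proof of Lemma \ref{lem:grid} (Grid bound)}\label{app:grid}

\begin{proof}
Since $\mu$ and $\nu$ have equal mass, we may set
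\[
  T_h\deq\sum_z\big(\mu(Q_{h,z})-\nu(Q_{h,z})\big)_+
  =\sum_z\big(\nu(Q_{h,z})-\mu(Q_{h,z})\big)_+ .
\]
The term $z=0$ vanishes in one of these two sums, so
\begin{equation}\label{eq:T}
  T_h\le\sum_{z\ne0}\big|\mu(Q_{h,z})-\nu(Q_{h,z})\big|
  \le(\mu+\nu)(\R^d\setminus Q_{h,0})\longrightarrow0\qquad(h\to\infty).
\end{equation}

Fix $s\in\cH$, and build a transport plan in stages $h=s,3s,9s,\dots$. At stage $h$, let
$\mu',\nu'$ be the parts of $\mu,\nu$ which are still unmatched. In each cube $Q$ of side
$h$, match the mass $\min\{\mu'(Q),\nu'(Q)\}$ by the plan
\[
  \frac{\mu'|_Q\otimes\nu'|_Q}{\max\{\mu'(Q),\nu'(Q)\}},
\]
read as zero if the denominator vanishes. The grids are nested, so every stage up to and
including $h$ removes equal amounts of $\mu$ and $\nu$ from $Q$. After stage $h$ one of the
two measures is exhausted in $Q$, and the $\mu$-mass left there is therefore
$(\mu(Q)-\nu(Q))_+$. Thus each measure has total unmatched mass $T_h$. By \eqref{eq:T}, the
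plans add up to a coupling of $\mu$ and $\nu$.

The first stage costs at most $(s\sqrt d)^p$. For $h\ge s$, stage $3h$ moves mass at most
$T_h$ through a distance at most $3h\sqrt d$. Hence
\[
  W_p^p(\mu,\nu)\le(s\sqrt d)^p+(3\sqrt d)^p\sum_{h\in\cH}h^pT_h.
\]
Let $s\to0$ and use the first inequality in \eqref{eq:T}.
\end{proof}

\section{Concentrated random measures (Section \ref{sec:3})}

\subsection{Proof of Lemma \ref{lem:scale} (One-scale estimate)}\label{app:scale}

\begin{proof}
Constants here depend on $b,d,q$. Write $\theta=\theta(b)\in(0,\frac12]$ and
$a\deq q(1-\theta)/\theta$. The definition of $\theta$ gives $d\le b/\theta\le a$, and $a>d$
because $b$ is not critical.

Put $m_z\deq m(Q_{h,z})$ and $w_z\deq1+h\|z\|$. We use
$\min\{x,y\}\le x^{1-2\theta}y^{2\theta}$ and then H\"older's inequality:
\[
  F_h(m,\kappa)\le\kappa^{-\theta}\sum_{z\ne0}m_z^{1-\theta}
  \le\kappa^{-\theta}\Big(\sum_{z\ne0}w_z^q\,m_z\Big)^{1-\theta}
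  \Big(\sum_{z\ne0}w_z^{-a}\Big)^{\theta}.
\]
For $x\in Q_{h,z}$ we have $h|z_i|\le2|x_i|$ in every coordinate. The first sum on the right
is therefore at most $\int(1+2\|x\|)^q\,m(\d x)\le C$.

Since $a>d$, the second sum satisfies both
\[
  \sum_{z\ne0}w_z^{-a}\le h^{-a}\sum_{z\ne0}\|z\|^{-a}=Ch^{-a}
  \qquad\text{and}\qquad
  \sum_{z\ne0}w_z^{-a}\le\int_{\R^d}\Big(1+\frac{h\|x\|}{1+\sqrt d}\Big)^{-a}\d x=Ch^{-d}.
\]
The integral comparison uses $\|x\|\le(1+\sqrt d)\|z\|$ for $x\in Q_{1,z}$ and $z\ne0$. As
$b/\theta$ lies between $d$ and $a$, we have $\min\{h^{-d},h^{-a}\}\le h^{-b/\theta}$.
Hence $F_h(m,\kappa)\le C\kappa^{-\theta}h^{-b}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Generalised Fournier--Guillin rate)}
\label{app:main}

\begin{proof}
If $\cM_q(m)=0$, then $\rho=m=\delta_0$ almost surely. Otherwise, a dilation reduces us to
$\cM_q(m)=1$. By Lemma \ref{lem:grid}, Tonelli's theorem and \eqref{eq:set},
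\begin{equation}\label{eq:Lambda}
  \int W_p^p(\rho,m)\,\Q(\d\rho)\le C\Lambda(m,\kappa),\qquad
  \Lambda(m,\kappa)\deq\sum_{h\in\cH}h^pF_h(m,\kappa).
\end{equation}
Choose $\eps=\eps(p,d,q)>0$ so small that $p\pm\eps$ lie in $(0,q)$, are not critical, and
satisfy $\theta(p\pm\eps)=\theta(p)\pm\eps\sigma_\pm$. Let $\kappa\ge1$, and set
$u\deq\kappa^{-\sigma_-}$ and $v\deq\kappa^{-\sigma_+}$, so that $u\le v$. Lemma
\ref{lem:scale} with $b=p-\eps,\ p,\ p+\eps$ gives
\[
  h^pF_h(m,\kappa)\le C\kappa^{-\theta(p)}
  \min\big\{(h/u)^{\eps},\ 1,\ (v/h)^{\eps}\big\}.
\]
The minimum sums to at most $(1-3^{-\eps})^{-1}$ over each of the ranges $h<u$ and $h>v$.
The interval $[u,v]$ contains at most $1+\log_3(v/u)$ elements of $\cH$. Hence
\begin{equation}\label{eq:sum}
  \Lambda(m,\kappa)\le C\kappa^{-\theta(p)}\big(1+(\sigma_--\sigma_+)\log\kappa\big),
\end{equation}
which proves \eqref{eq:main}.

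It remains to read off \eqref{eq:rate}. In each of its lines $p$ is not critical. Unless
$p=d/2$ and $q>2p$, there is no tie for the minimum in $\theta(p)$, so $\sigma_-=\sigma_+$
and $\kappa^{-\theta(p)}$ is one of the two summands of $r_p$. If $p=d/2$ and $q>2p$, the
bound is $C\kappa^{-1/2}(1+\log\kappa)$, which is at most $Cr_p$ because $\log\kappa\ge1$
for $\kappa\ge e$ and $r_p\ge1/e$ for $\kappa\le e$. Finally, if $\kappa<1$, then $r_p\ge1$
and we apply \eqref{eq:main} with $\kappa=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:critical} (Sharp critical rate)}
\label{app:critical}

\begin{proof}
Throughout, $p/q=1-p/d$.

(a) As before, we may assume that $\kappa\ge1$ and $\cM_q(m)=1$. The bound
\eqref{eq:Lambda} holds for every $p>0$, so it suffices to estimate $\Lambda(m,\kappa)$.
Any probability measure $\nu$ on the closed unit ball satisfies
\begin{equation}\label{eq:ball}
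  \Lambda(\nu,\tau)\le C\min\{1,\tau^{-p/d}\},\qquad\tau>0.
\end{equation}
Indeed, $F_h(\nu,\tau)$ is at most $1$ and vanishes for $h\ge3$, which gives the bound $C$.
For $\tau\ge1$, the derivation of \eqref{eq:sum} with moment order $2p$ in place of $q$
gives $C\tau^{-p/d}$, since $p/d$ is then the only minimising term.

Let $m_0$ be the restriction of $m$ to the closed unit ball, and let $m_j$ be its
restriction to $\{3^{j-1}<\|x\|\le3^j\}$ for $j\ge1$. Put $t_j\deq m_j(\R^d)$ and
$a_j\deq3^{jq}t_j$, so that $\sum_ja_j\le1+3^q$. When $t_j>0$, let $\nu_j$ be the image of
$m_j/t_j$ under $x\mapsto3^{-j}x$. The definition of $\Lambda$ makes sense for finite
measures, and by \eqref{eq:ball},
\[
  \Lambda(m_j,\kappa)=3^{jp}t_j\,\Lambda(\nu_j,\kappa t_j)
  \le C\min\big\{3^{-j(q-p)}a_j,\ \kappa^{-p/d}a_j^{p/q}\big\}.
\]
The function $t\mapsto\min\{t,\sqrt{t/\kappa}\}$ is continuous, concave and zero at the
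origin. It is thus countably subadditive, and
$\Lambda(m,\kappa)\le\sum_j\Lambda(m_j,\kappa)$. With
$L\deq\lceil q^{-1}\log_3\kappa\rceil$, H\"older's inequality gives
\[
  \Lambda(m,\kappa)\le C\kappa^{-p/d}\sum_{j=0}^La_j^{p/q}+C\,3^{-L(q-p)}
  \le C\kappa^{-p/d}(L+1)^{p/d},
\]
as required.

(b) Let $L\ge1$ be the largest integer with $L3^{Lq}\le n$, so that $L\ge c\log n$. For
$1\le j\le L$, let $\mu$ spread mass $t_j\deq3^{-jq}/L$ uniformly over the cube
$3^j[1,2)^d$. Place the remaining mass at the origin. Then $\cM_q(\mu)$ has the stated
value, and $nt_j\ge1$ for each $j$.

Divide the $j$-th cube into $k_j^d$ equal subcubes, where
$k_j\deq\lceil(2nt_j)^{1/d}\rceil\le2(2nt_j)^{1/d}$. Each subcube has mass at most
$1/(2n)$, so it contains no sample point with probability at least $1/2$. In that event,
consider the concentric cube with one third of its side. This carries a fraction $3^{-d}$ of
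the mass of the subcube, and lies at distance at least $3^{j-1}/k_j$ from the sample. Every
coupling must move that mass at least so far. Consequently,
\[
  \E\big[W_p^p(\hmun,\mu)\big]
  \ge\frac{3^{-d}}2\sum_{j=1}^Lt_j\Big(\frac{3^{j-1}}{k_j}\Big)^p
  \ge c\,n^{-p/d}\sum_{j=1}^L3^{jp}t_j^{p/q}
  =c\,\Big(\frac Ln\Big)^{p/d}.\qedhere
\]
\end{proof}

\section{Bayesian analysis (Section \ref{sec:4})}

\subsection{Proof of Theorem \ref{thm:pcr} (Posterior contraction rates)}\label{app:pcr}

\begin{proof}
We use the decomposition of \cite{PSY}. Since $\E[\hmun]=\pi$, the intensity of $\Q_n$ is
$m_n=\lambda_n\alpha_0+(1-\lambda_n)\pi$, and $\cM_q(m_n)\le K$. The triangle inequality for
$W_2$ gives
\[
  \dw^2(\Pi_n,\delta_\pi)\le2\int W_2^2(\rho,m_n)\,\Q_n(\d\rho)+2W_2^2(m_n,\pi).
\]
By Theorem \ref{thm:main}, the integral is at most $CK^{2/q}r_2(\kappa_n,d,q)$. When
$d\ge5$ and $q=2d/(d-2)$, use Proposition \ref{prop:critical}(a) instead. For the last term,
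leave the common part $(1-\lambda_n)\pi$ in place and couple the remainders independently.
By Jensen's inequality,
\[
  W_2^2(m_n,\pi)\le\lambda_n\iint\|x-y\|^2\,\alpha_0(\d x)\,\pi(\d y)
  \le4\lambda_nK^{2/q}.\qedhere
\]
\end{proof}

\end{document}
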